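\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\ravg}{\rho_{\mathrm{avg}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

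\title{Non-iid quantum property testing: every copy counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study testing properties of the average of $T$ unknown $d$-dimensional quantum states, given $c$ copies of each. De Palma, Fanizza, Mowry, and O'Donnell (2025) showed that state certification is as cheap in this model as in the iid model, even for $c=1$. The classical obstruction to $c=1$ forces only $T=\Omega(d)$ at constant accuracy. One might therefore hope that non-identical sources are essentially free for any property that needs $d$ iid copies anyway.

We show that this fails by the largest possible margin, up to logarithmic factors. There is a property that can be tested at constant trace distance with $d$ iid copies, but needs $\widetilde\Omega(d^{3/2})$ sources when $c=1$. More generally, for each fixed $c$ and each $T^\star\in[d,d^2]$, we construct a property that needs $\widetilde\Omega(T^\star)$ sources with $c$ copies each, but only $\widetilde O(T^\star/d^{1/(c+1)})$ sources with $c+1$ copies each. The exponent is optimal, since we also show that $O(n\,d^{1/(c+1)})$ sources with $c$ copies each can simulate $n$ iid copies to small constant error.

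Our properties are designed for this purpose, and the separation concerns ordinary (non-tolerant) testing. The main tool is a certificate for the spectrum of a state, stored inside the state, which can be checked with $c+1$ copies per source and forged against any tester having only $c$.
\end{abstract}

\section{Introduction}

In \emph{quantum property testing}, one fixes a set $\cP$ of $d$-dimensional states and receives copies of an unknown state $\rho$. An \emph{$\eps$-tester} must accept if $\rho\in\cP$, and must reject if $\rho$ is at trace distance more than $\eps$ from $\cP$, in both cases with probability at least $.99$. Tomography tests every property with $O(d^2/\eps^2)$ copies~\cite{OW16,HHJWY17}, and the interest lies in doing better. The best-known example is state certification, $\cP=\{\sigma\}$, whose worst-case copy complexity is $\Theta(d/\eps^2)$~\cite{OW15,BOW19}.

\paragraph{Non-identical sources.}
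Suppose the copies come from $T$ sources, which prepare unknown and possibly different states $\rho_1,\dots,\rho_T$. The tester receives $\rho_1^{\otimes c}\otimes\cdots\otimes\rho_T^{\otimes c}$, may measure it in any way, and must test $\ravg=\frac1T\sum_t\rho_t$. We regard $c$ as fixed and ask how many sources are needed. This model was introduced for probability distributions by Garg, Pabbaraju, Shiragur, and Valiant~\cite{GPSV23}, and for quantum states by De Palma, Fanizza, Mowry, and O'Donnell~\cite{DFMO25}.

\paragraph{Prior work.}
For distributions at constant accuracy, the worst case of $c=1$ is understood:

\begin{theorem}[\cite{GPSV23}]\label{thm:garg}
With $c=1$, every property of distributions on $[d]$ has an $\eps$-tester using $O(d/\eps^2)$ sources. Uniformity, which has iid complexity $\Theta(\sqrt d)$ at constant accuracy, needs $\Omega(d)$ sources.
\end{theorem}

Quantum state certification suffers no such loss:

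\begin{theorem}[\cite{DFMO25}]\label{thm:dfmo}
With $c=1$, every property of the form $\{\sigma\}$ has an $\eps$-tester using $O(d/\eps^2)$ sources.
\end{theorem}

As explained in~\cite{DFMO25}, the classical lower bound remains true for quantum states, but it is absorbed by the iid cost of certification. This suggests a broad extension of Theorem~\ref{thm:dfmo}. At constant accuracy, is every property that is testable with $n$ iid copies also testable with about $n+d$ sources? If this is false for $c=1$, does some larger constant $c$ suffice?

\section{Our results and methods}

The answer to both questions is no. Throughout, $\eps_0=10^{-4}$, and $\widetilde O,\widetilde\Omega$ hide polylogarithmic factors whose exponents may depend on $c$.

\subsection{Warmup: one copy per source}

We first state a special case, in the parameter regime of Theorem~\ref{thm:dfmo}.

\begin{theorem}\label{thm:warm}
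For all large $d$, there is a property of $d$-dimensional states that has an $\eps_0$-tester using $d$ iid copies, but for which every $\eps_0$-tester with $c=1$ needs $\widetilde\Omega(d^{3/2})$ sources.
\end{theorem}

\paragraph{Why is $c=1$ not enough?}
Consider the claim that the eigenvalues of a state are integer multiples of a given unit. A moment-matching argument shows that this is expensive to test even in the iid model. We make it cheap by adding to the state a \emph{certificate} of small total weight.

Part of the certificate is classical. For each eigenvalue $a$ it has a \emph{gadget}, which lists bits whose sum is $a$ plus a fixed offset. A sample from the gadget reveals a random position and the bit stored there. Two samples at the same position check that the bit is not a coin toss. There are about $d$ gadgets, so an iid tester makes such a check after about $\sqrt d$ gadget samples. But if each gadget is held by one source and $c=1$, no gadget is ever sampled twice. Fractional bits then ``prove'' that $a=\frac12$ is an integer.

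For this forgery to work against $T$ sources, all the gadgets together can have weight only about $d/T$. The difficulty is to make such a light object control the bulk of the state. Without this control, one could attach honest gadgets to a state with the wrong spectrum, and the iid tester would accept a state that is far from the property. Section~\ref{sec:ladderidea} describes how we obtain the control.

\subsection{Our most general result}

The separation holds for every fixed $c$, and at every scale between the classical bound $d$ and the tomography bound $d^2$. Moreover, one additional copy per source removes it.

\begin{theorem}\label{thm:main}
(In Sections~\ref{sec:property}--\ref{sec:lower}.) For every integer $c\ge1$ there is a constant $C$ such that the following holds. For all $d\ge C$ and $d\le T^\star\le d^2$, there is a property $\cP$ of $d$-dimensional states for which:
\begin{enumerate}
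\item[(i)] For every $\eps\ge C/\sqrt{\log d}$, there is an $\eps$-tester using $c+1$ copies from each of $T$ sources, provided $T\ge(\log d)^C\,T^\star/d^{1/(c+1)}$. In particular, $\widetilde O(T^\star/d^{1/(c+1)})$ iid copies suffice.
\item[(ii)] Every $\eps_0$-tester using $c$ copies from each of $T$ sources has $T\ge T^\star/(\log d)^C$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:garg}, no property of distributions on $[d]$ can satisfy (ii) once $T^\star/(\log d)^C$ is much larger than $d$.

\subsection{A matching upper bound}

No property exhibits a larger gap, apart from logarithmic factors.

\begin{theorem}\label{thm:convert}
(In Appendix~\ref{sec:convert}.) There is a universal constant $C$ such that the following holds for all $c,n,d\ge1$. If
\[
T\ge C\,n\cdot\min\{d^{1/(c+1)},\,n^{1/c}\},
\]
then there is a channel that maps every $\rho_1^{\otimes c}\otimes\cdots\otimes\rho_T^{\otimes c}$ to a state within trace distance $.001$ of $\ravg^{\otimes n}$.
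\end{theorem}

\begin{corollary}\label{cor:tight}
Fix $c$, and let $n,d$ be large with $n\,d^{1/(c+1)}\le d^2$. Consider the properties of $d$-dimensional states that have an $\eps_0$-tester using $n$ iid copies. The largest number of sources that any of them needs, with $c$ copies per source, is
\[
n\cdot\min\{d^{1/(c+1)},\,n^{1/c}\}
\]
up to a factor $(\log n)^{O_c(1)}$.
\end{corollary}

Theorem~\ref{thm:warm} is the case $c=1$, $n=d$. Thus every constant $c$ incurs a polynomial loss in the worst case. In contrast, Theorem~\ref{thm:convert} shows that $O(n)$ sources suffice when $c\ge\log_2d$.

\subsection{A technical tool: a ladder of spectra}\label{sec:ladderidea}

If $\bigl(\begin{smallmatrix}A&B\\B^\dagger&A'\end{smallmatrix}\bigr)$ is positive semidefinite, then $\|A\|_2^2+\|A'\|_2^2-2\|B\|_2^2$ bounds the squared distance between the spectra of $A$ and $A'$. So the coherence $B$ lets a two-copy observable certify that two spectra agree, without learning either one.

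We chain these certificates. Level $j$ of the chain is a block-diagonal matrix with blocks of size $k^j$, where $k=\Theta(\log d)$. Level $0$ is diagonal and is tied to the gadgets. Each level has $k$ times the weight of the previous one, so a tester sees it $k$ times as often. Its blocks are also $k$ times larger, and a random rotation of these blocks hides the eigenvalues just as well as before. In this way the light gadgets determine the spectrum of the heavy top level, while the ladder reveals almost nothing beyond low moments of that spectrum.

\section{Related work}

\paragraph{Non-iid sources.}
The closest work is~\cite{DFMO25}. Besides Theorem~\ref{thm:dfmo}, it matches the iid rate for comparing two unknown averages with $c=1$, and it sharpens the $c=2$ classical identity tester of~\cite{GPSV23}. Zambrano~\cite{Zam26} shows that single-copy tomography of the average keeps its iid rate up to logarithms, even for adaptive sources. He also proves an impossibility result for estimating averages of nonlinear functions of the individual $\rho_t$, which is a different task from ours. Correlated sources are treated in~\cite{FKMO24,NZ26}. We know of no earlier property of $\ravg$ whose constant-accuracy cost in our model polynomially exceeds both $d$ and its iid cost.

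\paragraph{Moment matching.}
Priors with matching moments are a standard source of classical lower bounds; see, e.g.,~\cite{WY16}. Fanizza, O'Donnell, and Wadhwa~\cite{FOW26} use moment matching to prove nearly quadratic lower bounds for quantum spectrum estimation. Concurrent work described in their paper reaches $d^2/\mathrm{polylog}(d)$. The hardness of our top level, taken alone, is of this known kind. What we need in addition is that it stays hard in the presence of a certificate that an iid tester can check. Our second-moment step is a form of the quantum Ingster--Suslina method of~\cite{OW25}, using a divergence from~\cite{TKRWV10}. Our interpolation nodes are borrowed from \v{S}palek's dual polynomial for OR~\cite{Spa08}.

\paragraph{Certificates in property testing.}
Fischer and Fortnow~\cite{FF06} separate tolerant from ordinary testing of strings by attaching a proof of small relative weight to a hard property. We follow that plan, but our proof must be forgeable, whereas theirs is simply erased. Proofs supplied separately from the samples are studied in~\cite{CG18}. The idea that a few random bits cannot reveal whether their total is an integer underlies Grigoriev's knapsack lower bound~\cite{Gri01}.

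\paragraph{Sampling without replacement.}
For distributions and $c=1$, Theorem~\ref{thm:convert} follows from the bounds of Stam~\cite{Sta78} and Diaconis and Freedman~\cite{DF80}. Garg et al.\ observe that a Poisson number of samples per source reproduces the iid model exactly. We use a bounded substitute for the Poisson law. Our analysis expresses a $\chi^2$-divergence through a doubly stochastic matrix, as Han and Niles-Weed~\cite{HN24} do for permutation mixtures.

\section{Future directions, and paper outline}

Our properties depend on a fixed basis. They also rely on a certificate that can be erased by moving the state a distance $o(1)$. The construction therefore gives no separation for unitarily invariant properties or for tolerant testing. It would be interesting to find a polynomial separation beyond $T=d$ for a property that has been studied for other reasons. We have not tried to optimize the logarithmic factors.

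\subsection*{Outline of the paper}
Section~\ref{sec:prelim} collects standard facts and two estimators. Section~\ref{sec:cert} builds the two kinds of certificate, and Section~\ref{sec:property} assembles them into the property. Sections~\ref{sec:tester} and~\ref{sec:lower} prove parts (i) and (ii) of Theorem~\ref{thm:main}. Appendix~\ref{sec:convert} proves Theorem~\ref{thm:convert}, using only Section~\ref{sec:prelim}, and then deduces Corollary~\ref{cor:tight}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Norms and divergences}

\begin{notation}
We write $\|\cdot\|_p$ for Schatten and vector $p$-norms, so that trace distance is $\frac12\|\rho-\sigma\|_1$. For Hermitian $A$, the vector $\lambda(A)$ lists the eigenvalues in decreasing order.
\end{notation}

\begin{fact}[See~\cite{Bha97}]\label{fact:lidskii}
For Hermitian $A,A'$ and $p\ge1$, we have $\|\lambda(A)-\lambda(A')\|_p\le\|A-A'\|_p$.
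\end{fact}

\begin{fact}[Gentle measurement~\cite{Win99}]\label{fact:gentle}
If $\rho$ is a state, $0\le G\le I$, and $\Tr[G\rho G]\ge1-\delta$, then $\|\rho-G\rho G\|_1\le\sqrt{8\delta}$.
\end{fact}

\begin{fact}\label{fact:chi}
For a state $\tau$ and matrices $M,M'$ on its support, put $\langle M,M'\rangle_\tau=\Tr[M^\dagger\tau^{-1/2}M'\tau^{-1/2}]$. Then $\langle\tau,M\rangle_\tau=\Tr M$ and $\|M\|_1^2\le\langle M,M\rangle_\tau$.
\end{fact}

The inequality is H\"older's, applied to $M=\tau^{1/4}(\tau^{-1/4}M\tau^{-1/4})\tau^{1/4}$. It does not require $M$ to be Hermitian.

\begin{fact}\label{fact:overlap}
Let $v,v'$ be independent uniformly random unit vectors in $\C^b$. Then $\E|\langle v,v'\rangle|^{2r}=\binom{b+r-1}{r}^{-1}\le r!/b^r$. Hence $\E\exp(t|\langle v,v'\rangle|^2)\le(1-t/b)^{-1}$ for $0\le t<b$.
\end{fact}

\subsection{Sampling from the sources}

\begin{definition}\label{def:sample}
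Let $0<\alpha\le1$. A \emph{$c$-capped sample of rate $\alpha$} keeps $M_t$ copies from source $t$, where the $M_t$ are independent and have generating function
\begin{equation}\label{eq:pgf}
\E z^{M_t}=\sum_{j=0}^c\frac{\alpha^j(z-1)^j}{j!}.
\end{equation}
\end{definition}

This is a distribution on $\{0,\dots,c\}$, because the coefficient of $z^l$ is $\frac{\alpha^l}{l!}\sum_{i=0}^{c-l}\frac{(-\alpha)^i}{i!}\ge0$. (For $\alpha=1$ it is the familiar law of the number of fixed points of a random permutation of $[c]$.) Its $j$th factorial moment is $\alpha^j$ for $j\le c$, and is $0$ for $j>c$. Retaining each kept copy independently with probability $p$ gives a $c$-capped sample of rate $p\alpha$.

For an operator $O$ on $r$ systems, let $\Sigma(O)$ be its sum over all ordered $r$-tuples of distinct kept copies. The factorial moments give
\begin{equation}\label{eq:moments}
\E\Sigma(O)=\alpha^r\sum_{t_1,\dots,t_r}\Tr[O\,(\rho_{t_1}\otimes\cdots\otimes\rho_{t_r})],
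\end{equation}
where the sum omits the tuples in which some source appears more than $c$ times. Write $\rho=\ravg$ and $n=\alpha T$. If $r\le c$, then \eqref{eq:moments} equals $n^r\Tr[O\rho^{\otimes r}]$. In general, it is at most this quantity whenever the omitted terms are nonnegative.

\subsection{Two unbiased estimators}

Both estimators use a $c$-capped sample, with $\rho$ and $n$ as above.

\begin{lemma}[Block purities]\label{lem:purity}
Let $c\ge2$. Let $\Pi_1,\Pi_2,\dots$ be mutually orthogonal projectors of rank at most $b$, and let $\mathcal E(\rho)=\sum_i\Pi_i\rho\Pi_i$. Then $\mu=\|\mathcal E(\rho)\|_2^2$ has an unbiased estimator of variance at most $4\mu^{3/2}/n+2b\mu/n^2$.
\end{lemma}

\begin{proof}
Let $O=\sum_i(\Pi_i\otimes\Pi_i)\,\mathrm{SWAP}$, and measure $\Sigma(O)/n^2$. Its mean is $\mu$. Sorting two pairs of copies by the size of their intersection gives
\[
\Sigma(O)^2=\Sigma(O\otimes O)+4\Sigma(O_{12}O_{13})+2\Sigma(O^2).
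\]
Since $\Tr[O(\rho_s\otimes\rho_t)]=\Tr[\mathcal E(\rho_s)\mathcal E(\rho_t)]\ge0$, we have $\E\Sigma(O\otimes O)\le n^4\mu^2$. For $O_{12}O_{13}$, a term can be omitted from \eqref{eq:moments} only if $t_1=t_2=t_3$, and then it equals $\Tr[\mathcal E(\rho_{t_1})^3]\ge0$. So $\E\Sigma(O_{12}O_{13})\le n^3\Tr[\mathcal E(\rho)^3]\le n^3\mu^{3/2}$. Finally, $\E\Sigma(O^2)=n^2\sum_i\Tr[\Pi_i\rho]^2\le n^2b\mu$.
\end{proof}

\begin{lemma}[Monomial sums]\label{lem:monomial}
Let $1\le r\le c$. Fix disjoint sets of basis vectors, called \emph{cells}, and let $p_i$ be the weight of $\rho$ on cell $i$. Choose $z_{i1},\dots,z_{ir}$ in cell $i$, with repetition allowed. Then $\mu=\sum_i\prod_{l=1}^r\langle z_{il}|\rho|z_{il}\rangle$ has an unbiased estimator of variance $O_r\bigl(\sum_{j=1}^rn^{-j}\sum_ip_i^{2r-j}\bigr)$.
\end{lemma}

\begin{proof}
Let $O=\sum_i\proj{z_{i1}\cdots z_{ir}}$, and measure $\Sigma(O)/n^r$. In $\E\Sigma(O)^2$, the pairs of disjoint tuples contribute at most $n^{2r}\mu^2$. Two tuples that share exactly $j\ge1$ copies contribute only if all $2r-j$ outcomes lie in one cell. By \eqref{eq:moments}, the expected number of such pairs is $O_r(\sum_i(np_i)^{2r-j})$.
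\end{proof}

\section{Two certificates}\label{sec:cert}

In Sections~\ref{sec:cert}--\ref{sec:lower}, $c$ is fixed and $d$ is sufficiently large. Implied constants depend only on $c$. We set $k=2\lceil\log_2d\rceil$.

\subsection{Certifying that two spectra agree}

\begin{lemma}\label{lem:rung}
If $\bigl(\begin{smallmatrix}A&B\\B^\dagger&A'\end{smallmatrix}\bigr)\ge0$, with square blocks of equal size, then
\[
\|\lambda(A)-\lambda(A')\|_2^2\le\|A\|_2^2+\|A'\|_2^2-2\|B\|_2^2.
\]
\end{lemma}

\begin{proof}
Positivity gives $B=A^{1/2}KA'^{1/2}$ for a contraction $K$. In eigenbases of $A$ and $A'$, this yields $\|B\|_2^2=\sum_{i,j}\lambda_i(A)\lambda_j(A')|K_{ij}|^2$. The matrix $(|K_{ij}|^2)$ is doubly substochastic, so the sum is at most $\sum_i\lambda_i(A)\lambda_i(A')$.
\end{proof}

\subsection{Certifying that a number is an integer}

For general $c$, the bits of the warmup are replaced by digits. Put
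\[
h=\lfloor c/2\rfloor,\qquad H=h+1,\qquad \cZ=\{0,1,\dots,\lceil c/2\rceil\}\subseteq[0,H].
\]
A digit $x$ will be stored together with its complement $y=H-x$. It is checked by the polynomial
\[
q(x,y)=(x+y-H)^2+x\,y^{c-2h}\prod_{l=1}^h(x-l)^2,
\]
which has degree $c+1$. For example, $q=(x+y-1)^2+xy$ when $c=1$. Note that $q(x,H-x)=0$ for all $x\in\cZ$.

\begin{lemma}\label{lem:digit}
For all $x,y\ge0$, we have $\dist(x,\cZ)^2=O(q(x,y))$.
\end{lemma}

\begin{proof}
Let $e=\dist(x,\cZ)$. Apart from a nearest one, all points of $\cZ$ are at distance at least $\frac12$ from $x$.

Suppose $c$ is even. In the product $x\prod_l(x-l)^2$, the nearest point contributes a factor $e^2$, unless that point is $0$. In that case $e\le\frac12$ and the factor is $e\ge e^2$. The other factors are $\Omega(1)$.

Suppose $c$ is odd, so that $H\in\cZ$. If $|x+y-H|\ge e/2$ we are done. Otherwise $x<H$, since $x\ge H$ would give $x+y-H\ge e$. Hence $e\le\min\{\frac12,H-x\}$ and $y\ge(H-x)/2$. Now apply the previous argument to $x(H-x)\prod_l(x-l)^2$.
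\end{proof}

The next lemma provides the forgery. It gives fractional digits whose first $c$ power sums are those of honest digits together with ``half a $1$''. It is a simple relative of the existence theorem for equal-weight quadrature~\cite{SZ84}.

\begin{lemma}\label{lem:half}
There are $R_0=O(1)$, $g\in\cZ^{R_0}$, and $g'\in[0,H]^{R_0}$ such that $\sum_r(g'_r)^j=\sum_rg_r^j+\frac12$ for $j=1,\dots,c$.
\end{lemma}

\begin{proof}
Consider the curve $\{(t,t^2,\dots,t^c):t\in[0,H]\}$. Let $K$ be its convex hull, and let $K_n$ be the set of sums of $n$ of its points. Let $b$ be the average of the points with $t\in\cZ$.

We claim that $b$ is interior to $K$. Otherwise, a supporting hyperplane gives a nonzero polynomial of degree at most $c$ that is nonnegative on $[0,H]$ and vanishes on $\cZ$. Its roots $1,\dots,h$ are at least double. So it has at least $1+2h+(c-2h)=c+1$ roots, which is impossible.

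By Carath\'eodory's theorem and rounding of the weights, every point of $nK$ is within a distance $C_1=O(1)$ of $K_n$. The set $K_c$ contains a ball, since the Jacobian of the sum at $c$ distinct parameters is a nonzero multiple of a Vandermonde determinant. Adding copies of this ball, we find that some $K_{n_1}$ contains a closed ball of radius $C_1$. Call its center $w$. Then $K_{n+n_1}\supseteq w+nK$ for every $n$.

Since $b$ is interior, $w+nK$ contains $(n+n_1)b+(\frac12,\dots,\frac12)$ for all large $n$. Choose such an $n$ with $R_0=n+n_1$ divisible by $|\cZ|$, and let $g$ contain each element of $\cZ$ equally often.
\end{proof}

\begin{definition}\label{def:gadget}
Let $R=R_0+k^2$, $A=\sum_rg_r$, and $\cV=\{0,1,\dots,k^2\}\cup\{\frac12\}$. For $a\in\cV$, define $x(a)\in[0,H]^R$ as follows. If $a$ is an integer, append $a$ ones and $k^2-a$ zeros to $g$. If $a=\frac12$, append $k^2$ zeros to $g'$. In both cases,
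\begin{equation}\label{eq:powers}
\sum_rx(a)_r^j=\sum_rg_r^j+a\qquad(j=1,\dots,c).
\end{equation}
The \emph{gadget} storing $x\in[0,H]^R$ is the diagonal state
\[
\gamma(x)=\frac1{RH}\sum_{r=1}^R\Bigl(x_r\proj{r,0}+(H-x_r)\proj{r,1}\Bigr).
\]
\end{definition}

\section{The property}\label{sec:property}

\subsection{Definition}

Let $m$ be the largest power of $k$ that is at most $d/k^3$. For an integer $L$ with $2c+18\le L\le\log_km$, set
\[
\theta=k^{-6},\qquad\eta=k^{-2c-10},\qquad\kappa=k^{-2c-17},\qquad s_j=\kappa k^j,\qquad T_0=100\,m\,s_L.
\]
Then $k\le s_L\le\kappa m$ and $L+1\le k$. As $L$ varies, $T_0$ increases by factors of $k$ from $100mk\le d$ to $100\kappa m^2$. We choose the largest $L$ with $T_0\le T^\star$, so that
\begin{equation}\label{eq:scale}
T^\star/k^{O(1)}\le T_0\le T^\star,\qquad d/k^4\le m\le d.
\end{equation}

Decompose
\[
\C^d=\cH_0\oplus\cdots\oplus\cH_L\ \oplus\ (\C^m\otimes\C^R\otimes\C^2)\ \oplus\ \cB,\qquad\cH_j=\C^m.
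\]
The spaces $\cH_j$ are the levels of the ladder, and the next summand holds $m$ gadgets. The remaining dimensions form the nonzero \emph{blank} space $\cB$. Fix a pure state $\bot$ on $\cB$.

Given a state $\rho$, let $\rho_{jj'}$ be its block with rows in $\cH_j$ and columns in $\cH_{j'}$. We use the rescaled coordinates
\begin{gather*}
Y_{jj'}=\frac{T_0}{\sqrt{s_js_{j'}}}\,\rho_{jj'},\qquad w_i=\langle i|Y_{00}|i\rangle,\\
x_{ir}=T_0RH\,\langle i,r,0|\rho|i,r,0\rangle,\qquad y_{ir}=T_0RH\,\langle i,r,1|\rho|i,r,1\rangle.
\end{gather*}
In particular $Y_{LL}=100m\,\rho_{LL}$. Let $P_j$ be the map on $m\times m$ matrices that keeps the consecutive diagonal blocks of size $k^j$ and erases all other entries. Define the \emph{defects}
\begin{align*}
D_0&=\sum_{i=1}^m\Bigl(\bigl(w_i+A-\textstyle\sum_rx_{ir}\bigr)^2+\sum_rq(x_{ir},y_{ir})\Bigr),\\
D_j&=\|P_jY_{j-1,j-1}\|_2^2+\|P_jY_{jj}\|_2^2-2\|P_jY_{j-1,j}\|_2^2+\|(P_j-P_{j-1})Y_{j-1,j-1}\|_2^2
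\end{align*}
for $1\le j\le L$. To control variances, we also define the \emph{size}
\[
N=\sum_{j=1}^L\bigl(\|P_jY_{j-1,j-1}\|_2^2+\|P_jY_{jj}\|_2^2\bigr)+\sum_{i=1}^m\xi_i^{c+1},\qquad\xi_i=1+w_i+\sum_r(x_{ir}+y_{ir}).
\]

\begin{definition}
Let $Q(\rho)=\frac1m\bigl(\sum_{j=0}^LD_j+\eta N\bigr)$. Our property is $\cP=\{\rho:Q(\rho)\le\theta\}$.
\end{definition}

Thus $\cP$ is defined by one polynomial inequality of degree $c+1$ in the entries of $\rho$.

\subsection{Soundness of the certificate}

Let $\lambda^{(j)}=\lambda(P_jY_{jj})$. The two-by-two block matrix with blocks $P_jY_{j'j''}$, for $j',j''\in\{j-1,j\}$, is positive semidefinite. Indeed, it arises from $\rho$ by compression, diagonal congruence, and pinching. Lemma~\ref{lem:rung} and Fact~\ref{fact:lidskii} therefore give
\begin{equation}\label{eq:step}
\|\lambda^{(j)}-\lambda^{(j-1)}\|_2^2\le2D_j\qquad(1\le j\le L).
\end{equation}
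In particular, all the defects are nonnegative.

Let $\cI=\{0,1,\dots,R\lceil c/2\rceil-A\}$. These are the nonnegative values of $\sum_rx_r-A$ for $x\in\cZ^R$. Put
\[
\gap(\rho)=\frac1m\sum_{i=1}^m\dist(\lambda^{(L)}_i,\cI).
\]
Compression and pinching contract the trace norm, so Fact~\ref{fact:lidskii} gives
\begin{equation}\label{eq:lip}
|\gap(\rho)-\gap(\rho')|\le100\,\|\rho-\rho'\|_1.
\end{equation}

\begin{lemma}\label{lem:sound}
If $Q(\rho)\le2\theta$, then $\gap(\rho)=O(k^{-2})$, and $\rho$ has weight $O(1/k)$ outside $\cH_L\oplus\cB$.
\end{lemma}

\begin{proof}
We have $\sum_jD_j\le2\theta m$. By \eqref{eq:step} and Cauchy--Schwarz, every $j$ satisfies
\begin{equation}\label{eq:chain}
\|\lambda^{(j)}-\lambda^{(L)}\|_1\le\sqrt{m\cdot2L\cdot2\theta m}=O(m/k^2).
\end{equation}
Round each $x_{ir}$ to a nearest $\tilde x_{ir}\in\cZ$, and let $z_i=\max\{0,\sum_r\tilde x_{ir}-A\}\in\cI$. Since $w_i\ge0$, Lemma~\ref{lem:digit} and Cauchy--Schwarz give $\sum_i(w_i-z_i)^2=O(RD_0)=O(m/k^4)$. Hence $\sum_i\dist(w_i,\cI)=O(m/k^2)$. The entries of $\lambda^{(0)}$ are the $w_i$, so \eqref{eq:chain} proves the first claim.

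Since $\Tr Y_{LL}\le100m$, inequality \eqref{eq:chain} also gives $\Tr Y_{jj}=O(m)$. So level $j$ has weight $O(k^{j-L})$. Finally, the terms $(x_{ir}+y_{ir}-H)^2$ in $D_0$ show that
\[
\sum_{i,r}(x_{ir}+y_{ir})\le mRH+\sqrt{mR\cdot2\theta m}\le2mRH.
\]
The gadgets therefore have weight at most $2m/T_0=O(1/k)$.
\end{proof}

\subsection{From a small defect to a small distance}

\begin{proposition}\label{prop:repair}
If $Q(\rho)\le2\theta$, then $\rho$ is within trace distance $O(k^{-1/2})$ of $\cP$.
\end{proposition}

\begin{proof}
We round the spectrum of the top level and then build a new certificate.

Choose a unitary $U=P_LU$ with $U(P_LY_{LL})U^\dagger=\diag(\lambda)$, where $\lambda$ need not be sorted. Let $\delta=3/k$. Round $\lambda$ to $\cI^m$, and then lower positive entries by one at a time until the resulting $z\in\cI^m$ has $\sum_iz_i\le(1-\delta)\sum_i\lambda_i$. By Lemma~\ref{lem:sound} and $\sum_i\lambda_i\le100m$, we have $\|z-\lambda\|_1=O(m/k)$.

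Let $G$ act as $U^\dagger\diag(\min\{1,z_i/\lambda_i\})^{1/2}U$ on $\cH_L$, as $\sqrt{1-\delta}$ on $\cB$, and as $0$ elsewhere. (The minimum is $1$ when $\lambda_i=0$.) Define
\[
\omega=G\rho G+\tfrac1{100m}\,U^\dagger\diag(\max\{0,z_i-\lambda_i\})\,U,
\]
with the second term on $\cH_L$. By Lemma~\ref{lem:sound}, $\Tr[G\rho G]\ge1-O(1/k)$. So Fact~\ref{fact:gentle} gives $\|\omega-\rho\|_1=O(k^{-1/2})$. Also $\Tr\omega\le1-\delta$, and $Y'=100m\,\omega_{LL}$ satisfies $P_LY'=U^\dagger\diag(z)U$.

Let $W$ map $v\in\cH_L$ to $\bigoplus_{j<L}\sqrt{s_j/s_L}\,Uv$, and let it vanish on $\cH_L^\perp$. Then $\|W\|_\infty^2\le2/k$. The matrix $\omega'=(I+W)\omega(I+W)^\dagger$ is positive semidefinite and satisfies
\[
\|\omega'-\rho\|_1=O(k^{-1/2}),\qquad\Tr\omega'\le(1+2/k)(1-\delta)\le1-1/k.
\]
For each $i$, choose $x_i\in\cZ^R$ with sum $A+z_i$, and add $\proj i\otimes\gamma(x_i)/T_0$ to $\omega'$. This adds weight $m/T_0\le1/k$ in total. Then add a multiple of $\bot$ to obtain a state $\rho'$. We have $\|\rho'-\omega'\|_1=1-\Tr\omega'=O(k^{-1/2})$.

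It remains to check that $\rho'\in\cP$. Its coordinates are $Y_{jj'}=UY'U^\dagger$ for $j,j'<L$, together with $Y_{L-1,L}=UY'$ and $Y_{LL}=Y'$. Applying $P_L$ to these gives $\diag(z)$, $\diag(z)U$, and $U^\dagger\diag(z)U$, respectively. Since $P_j=P_jP_L$, it follows that $D_1=\dots=D_L=0$. Also $w_i=z_i$, so $D_0=0$. Finally,
\[
N=O(LmR^2+mR^{c+1})=O(mk^{2c+3}),
\]
and hence $Q(\rho')=O(k^{-7})\le\theta$.
\end{proof}

\section{Testing with $c+1$ copies per source}\label{sec:tester}

\begin{proposition}\label{prop:estimate}
If $T\ge k^{C}T_0/m^{1/(c+1)}$ for a sufficiently large $C=O(1)$, then $c+1$ copies per source give an unbiased estimator of $Q(\ravg)$ with standard deviation at most $Q(\ravg)/100$.
\end{proposition}

This implies Theorem~\ref{thm:main}(i). The tester accepts when the estimate is at most $1.4\theta$. By Chebyshev's inequality, the relative error is less than $\frac15$ with probability at least $1-\frac1{400}$. In that event the tester accepts if $Q\le\theta$ and rejects if $Q>2\theta$. By Proposition~\ref{prop:repair}, the latter case includes every state farther than $O(k^{-1/2})$ from $\cP$. The bound on $T$ follows from \eqref{eq:scale}.

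\begin{proof}[Proof of Proposition~\ref{prop:estimate}]
Write $\rho=\ravg$. We first express $mQ$ through the quantities of Lemmas~\ref{lem:purity} and~\ref{lem:monomial}.

For $1\le j\le L$, consider four block purities. Three of them use blocks of size $k^{j-1}$ in $\cH_{j-1}$, of size $k^j$ in $\cH_{j-1}$, and of size $k^j$ in $\cH_j$. The fourth joins corresponding blocks of size $k^j$ in $\cH_{j-1}$ and $\cH_j$. After multiplication by $(T_0/s_j)^2$, they equal
\begin{gather*}
k^{-2}\|P_{j-1}Y_{j-1,j-1}\|_2^2,\qquad k^{-2}\|P_jY_{j-1,j-1}\|_2^2,\qquad\|P_jY_{jj}\|_2^2,\\
k^{-2}\|P_jY_{j-1,j-1}\|_2^2+\|P_jY_{jj}\|_2^2+2k^{-1}\|P_jY_{j-1,j}\|_2^2.
\end{gather*}
Each of these is at most $2N$, by Lemma~\ref{lem:rung}. Since $\|(P_j-P_{j-1})Y\|_2^2=\|P_jY\|_2^2-\|P_{j-1}Y\|_2^2$, both $D_j$ and the $j$th summand of $N$ are linear combinations of them, with coefficients $O(k^2)$.

Next, let cell $i$ consist of $|i\rangle\in\cH_0$ and the $2R$ basis vectors of gadget $i$. The diagonal entries of $T_0\rho$ on this cell are $\kappa w_i$, $x_{ir}/(RH)$, and $y_{ir}/(RH)$. In particular, the cell has weight at most $\xi_i/T_0$. The quantity $D_0+\eta\sum_i\xi_i^{c+1}$ is the sum over $i$ of one polynomial of degree at most $c+1$ in these entries. So, up to a known additive constant, it is a linear combination of rescaled monomial sums $T_0^r\mu$ with $1\le r\le c+1$.

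Altogether, $mQ$ is a known constant plus a linear combination of $J=k^{O(1)}$ rescaled quantities, with coefficients of magnitude $k^{O(1)}$. Take a $(c+1)$-capped sample of rate $1$, and put each kept copy in a uniformly random one of $J$ piles. Each pile is a capped sample with $n=T/J$, and we use it to estimate one of the quantities. Write $n=KT_0/m^{1/(c+1)}$, where $K\ge k^C/J$. Since $N\ge m\ge1$,
\begin{equation}\label{eq:rate}
T_0/n\le N^{1/(c+1)}/K\le\sqrt N/K.
\end{equation}

By Lemma~\ref{lem:purity}, \eqref{eq:rate}, and $s_j=\kappa k^j$, a rescaled block purity is estimated with variance
\[
O\Bigl(\frac{T_0}{ns_j}N^{3/2}+k^j\Bigl(\frac{T_0}{ns_j}\Bigr)^2N\Bigr)=O\Bigl(\frac{N^2}{K\kappa}+\frac{N^2}{(K\kappa)^2}\Bigr).
\]
For $1\le j\le r\le c+1$, we have $\sum_i\xi_i^{2r-j}\le\sum_i(\xi_i^{c+1})^{2-j/(c+1)}\le N^{2-j/(c+1)}$. So by Lemma~\ref{lem:monomial}, a rescaled monomial sum is estimated with variance
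\[
O\Bigl(\sum_{j=1}^r(T_0/n)^j\,N^{2-j/(c+1)}\Bigr)=O(N^2/K).
\]
Standard deviation is subadditive, whatever the dependence between the piles. Our estimate of $mQ$ thus has standard deviation at most $k^{O(1)}N/\sqrt K$. For large $C$, this is at most $\eta N/100\le mQ/100$.
\end{proof}

\section{The lower bound for $c$ copies per source}\label{sec:lower}

\subsection{Outline of the proof}

We show that $\cP$ has no $\eps_0$-tester with $c$ copies per source and $T\le T_0$. By \eqref{eq:scale}, this proves Theorem~\ref{thm:main}(ii).

A tester for $T$ sources gives a tester for any multiple of $T$ sources. To see this, split the sources into $T$ equal groups. From each group, choose $c$ sources independently and uniformly, take an unused copy for each choice, and forget the choices. The result is exactly $c$ copies of the group's average. We may therefore assume that $T_0/2\le T\le T_0$, and it suffices to prove the following.

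\begin{proposition}\label{prop:lower}
For $T_0/2\le T\le T_0$, there are two distributions $\mathcal D_0,\mathcal D_1$ on tuples $(\rho_1,\dots,\rho_T)$ such that, as $d\to\infty$:
\begin{enumerate}
\item[(a)] Under $\mathcal D_0$, we have $\ravg\in\cP$ with probability $1-o(1)$.
\item[(b)] Under $\mathcal D_1$, the state $\ravg$ is farther than $\eps_0$ from $\cP$ with probability $1-o(1)$.
\item[(c)] $\bigl\|\E_{\mathcal D_0}\bigotimes_t\rho_t^{\otimes c}-\E_{\mathcal D_1}\bigotimes_t\rho_t^{\otimes c}\bigr\|_1=o(1)$.
\end{enumerate}
\end{proposition}

\subsection{The hard instances}

\begin{lemma}\label{lem:priors}
There are distributions $\pi_0,\pi_1$ on $\cV$ whose first $k$ moments agree and whose mean is at most $7$, such that $\pi_0(\frac12)=0$ and $\pi_1(\frac12)\ge\frac14$.
\end{lemma}

\begin{proof}
Interpolate at the nodes $\{0,2\}\cup\{j^2:1\le j\le k\}$. Every polynomial $f$ of degree at most $k$ satisfies
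\[
f(\tfrac12)=\sum_b\ell_bf(b),\qquad\ell_b=\prod_{b'\ne b}\frac{1/2-b'}{b-b'},
\]
where $b,b'$ range over the nodes. Clearly $|\ell_0|\le1$. Also $|\ell_2|\le\frac18\prod_{l\ge2}(1+3/l^2)\le1$. For $1\le j\le k$, taking products over $l\in\{0,\dots,k\}\setminus\{j\}$, we have
\[
\prod_l|l^2-\tfrac12|\le\frac{k!^2}{2j^2},\qquad\prod_l|j^2-l^2|=\frac{(k+j)!\,(k-j)!}2\ge\frac{k!^2}2.
\]
The node $2$ contributes a further factor $\frac{3/2}{|j^2-2|}\le3/j^2$. Hence $|\ell_{j^2}|\le3/j^4$. It follows that $\sum_b|\ell_b|\le7$ and $\sum_bb\,|\ell_b|\le7$.

Write $\ell_b=\ell_b^+-\ell_b^-$ in positive and negative parts. Since $\sum_b\ell_b=1$, the number $Z=\sum_b\ell_b^+=1+\sum_b\ell_b^-$ lies in $[1,4]$. Take $\pi_0=\frac1Z\sum_b\ell_b^+\delta_b$ and $\pi_1=\frac1Z(\delta_{1/2}+\sum_b\ell_b^-\delta_b)$.
\end{proof}

We now define $\mathcal D_\beta$ for $\beta\in\{0,1\}$. Set $a_i=0$ for odd $i\in[m]$, and draw $a_i\sim\pi_\beta$ independently for even $i$. Hoeffding's inequality gives
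\begin{equation}\label{eq:hoeffding}
\Pr\bigl[\textstyle\sum_ia_i>4m\bigr]\le e^{-m/k^4}.
\end{equation}
This remains true if some coordinates use $\pi_0$ and the others use $\pi_1$. If $\sum_ia_i>5m$, let every source be $\bot$. Otherwise, proceed as follows.

\emph{Gadget sources.} For each $i\in[m]$, let $x_i$ be an independent uniformly random permutation of $x(a_i)$. Source $i$ is
\[
\rho_i=\tfrac T{T_0}\,\proj i\otimes\gamma(x_i)+\bigl(1-\tfrac T{T_0}\bigr)\bot.
\]

\emph{Ladder sources.} For $0\le j\le L$, let $V_j$ be an independent Haar-random element of the group of block-diagonal unitaries with blocks of size $k^j$. On $\cH_0\oplus\dots\oplus\cH_L$, define
\[
\psi_i=\bigoplus_j\sqrt{s_j}\,V_j|i\rangle,\qquad X=\eta\bigoplus_js_jI+\sum_ia_i\,\psi_i\psi_i^\dagger.
\]
The remaining $T-m$ sources all equal
\[
\tau=uX+(1-u\Tr X)\bot,\qquad\text{where }u=\frac T{T_0(T-m)}\le\frac2{T_0}.
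\]
Since $\|\psi_i\|^2=\sum_js_j\le2s_L$, we have $\Tr X\le12ms_L$. So $u\Tr X\le\frac12$, and $\tau$ is a state.

\begin{proof}[Proof of Proposition~\ref{prop:lower}(a),(b)]
By \eqref{eq:hoeffding}, we may assume $\sum_ia_i\le4m$. The ladder block of $T_0\ravg$ is $X$. Therefore
\[
Y_{jj}=V_j(\diag(a)+\eta I)V_j^\dagger,\qquad Y_{j-1,j}=V_{j-1}\diag(a)V_j^\dagger,
\]
and both matrices are fixed by $P_j$. The gadget coordinates are the entries of $x_i$, with $y_{ir}=H-x_{ir}$.

Under $\mathcal D_0$, every $x_{ir}$ lies in $\cZ$, and $\sum_rx_{ir}=A+a_i$. So $D_0=\eta^2m$. For $j\ge1$, we have $D_j=2\sum_i((a_i+\eta)^2-a_i^2)=O(\eta m)$. Also $N=O(Lmk^4+mR^{c+1})=O(mk^{2c+3})$. Hence $Q=O(k^{-7})\le\theta$.

Under $\mathcal D_1$, with probability $1-o(1)$ at least $m/10$ of the $a_i$ equal $\frac12$. In that case $\gap(\ravg)\ge\frac1{10}(\frac12-\eta)\ge\frac1{25}$. By Lemma~\ref{lem:sound} and \eqref{eq:lip}, the trace distance to $\cP$ is at least $(\frac1{25}-o(1))/200>\eps_0$.
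\end{proof}

\subsection{Bounding the distinguishing advantage}

We prove (c) by changing the law of one $a_i$ at a time from $\pi_0$ to $\pi_1$. Fix an even $i$. Condition on $a_{i'}$ and $x_{i'}$ for all $i'\ne i$, and on the columns $V_j|i'\rangle$ for all $j$ and all even $i'\ne i$. Suppose that $\sum_{i'\ne i}a_{i'}\le4m$. Then the total is at most $5m$ for every value $a\in\cV$ of $a_i$.

Given also $a_i=a$, the tester's input is a tensor product of three states. One is the fixed state of the other gadget sources. The other two are
\[
\Gamma(a)=\E\rho_i^{\otimes c}\qquad\text{and}\qquad F(a)=\E\tau^{\otimes c(T-m)}.
\]
We show that each extends to a polynomial in $a$ that is not too large on a complex disc.

\begin{lemma}\label{lem:gadgetpoly}
On $\cV$, the function $\Gamma$ agrees with a matrix-valued polynomial that satisfies $\|\Gamma(a)\|_1=O(k^{2c})$ for all complex $|a|\le2k^2$.
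\end{lemma}

\begin{proof}
After averaging over the random permutation, each entry of $\rho_i^{\otimes c}$ is a symmetric polynomial of degree at most $c$ in the entries of $x(a)$. It is thus a polynomial of degree at most $c$ in their first $c$ power sums. By \eqref{eq:powers}, it agrees on all of $\cV$, including $a=\frac12$, with one polynomial of degree at most $c$ in $a$. The matrices $\Gamma(0),\dots,\Gamma(c)$ are states, so interpolating at these points gives the bound.
\end{proof}

\begin{lemma}\label{lem:ladderpoly}
On $\cV$, the function $F$ agrees with a matrix-valued polynomial that satisfies $\|F(a)\|_1=O(1)$ for all complex $|a|\le2k^2$.
\end{lemma}

\begin{proof}
Let $X_0$ and $\tau_0$ be the values of $X$ and $\tau$ at $a=0$. They are fixed by the conditioning. Writing $\psi=\psi_i$, we have
\[
\tau=\tau_0+a\Delta,\qquad\Delta=u\bigl(\psi\psi^\dagger-\|\psi\|^2\bot\bigr).
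\]
This formula defines $F(a)$ for complex $a$. The matrix $\Delta$ is traceless and lives on the support of $\tau_0$. Let $\psi'$ be an independent copy of $\psi$, with corresponding matrix $\Delta'$. Fact~\ref{fact:chi}, applied with the state $\tau_0^{\otimes c(T-m)}$, gives
\begin{equation}\label{eq:ingster}
\|F(a)\|_1^2\le\E\bigl(1+|a|^2\langle\Delta,\Delta'\rangle_{\tau_0}\bigr)^{c(T-m)}.
\end{equation}

Within the block of $\cH_j$ that contains $i$, let $\mathcal W_j$ be the orthogonal complement of the conditioned columns. We did not condition on the odd columns or on column $i$, so $\dim\mathcal W_j\ge k^j/2$. The vectors $v_j=V_j|i\rangle$ are independent, and $v_j$ is a uniformly random unit vector in $\mathcal W_j$. Moreover, $\mathcal W_j$ is orthogonal to $\psi_{i'}$ for every even $i'\ne i$. So $X_0$ acts on $\mathcal W_j$ as the scalar $\eta s_j$. Therefore
\[
\langle\Delta,\Delta'\rangle_{\tau_0}=\frac u\eta\Bigl|\sum_j\sqrt{s_j}\,\langle v_j,v_j'\rangle\Bigr|^2+\frac{u^2\|\psi\|^4}{1-u\Tr X_0}.
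\]
We have $(T-m)u\le1$ and $2u\|\psi\|^4\le16s_L^2/T_0\le\kappa$. Using Cauchy--Schwarz on the $L+1\le k$ levels, and $\kappa/\eta=k^{-7}$, we obtain
\[
0\le(T-m)\langle\Delta,\Delta'\rangle_{\tau_0}\le\kappa+k^{-6}\sum_jk^j|\langle v_j,v_j'\rangle|^2.
\]
For $|a|\le2k^2$, inequality \eqref{eq:ingster} and Fact~\ref{fact:overlap} now give
\[
\|F(a)\|_1^2\le e^{4ck^4\kappa}\prod_{j=0}^L\E\exp\bigl(4ck^{j-2}|\langle v_j,v_j'\rangle|^2\bigr)\le e^{4ck^4\kappa}\,(1-8c/k^2)^{-k}=O(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(c)]
Expand $\Gamma(a)\otimes F(a)=\sum_l\Omega_la^l$. The two lemmas and Cauchy's estimate give $\|\Omega_l\|_1\le O(k^{2c})\,(2k^2)^{-l}$. The $l$th moments of $\pi_0$ and $\pi_1$ agree for $l\le k$, and they always differ by at most $k^{2l}$. Hence
\[
\bigl\|\E_{a\sim\pi_0}[\Gamma(a)\otimes F(a)]-\E_{a\sim\pi_1}[\Gamma(a)\otimes F(a)]\bigr\|_1=O(k^{2c}\,2^{-k}).
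\]
Now average over the conditioning, using \eqref{eq:hoeffding} for the event $\sum_{i'\ne i}a_{i'}>4m$, and sum over $i$. The total distance is at most $m\bigl(O(k^{2c}2^{-k})+2e^{-m/k^4}\bigr)$. This is $o(1)$, because $2^k\ge d^2$ and $d/k^4\le m\le d$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\appendix

\section{Simulating iid copies of the average}\label{sec:convert}

All constants in the proof of Theorem~\ref{thm:convert} are universal; in particular, they do not depend on $c$. Write $\rho=\ravg$, and restrict all operators to its support. Let $\Omega$ be the state of a $c$-capped sample of rate $\alpha$, with the kept copies in random order and the source labels discarded. It acts on the direct sum of the tensor powers of the support. With $\nu=\alpha T$, we compare it to a Poisson number of iid copies,
\[
\Lambda=\bigoplus_{l\ge0}\frac{e^{-\nu}}{l!}\,(\nu\rho)^{\otimes l}.
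\]

\begin{proposition}\label{prop:convert}
If $\alpha\le\frac1{32}$, then $\|\Omega-\Lambda\|_1^2\le\exp\bigl(2\min\{d,T\}\,(16\alpha)^{c+1}\bigr)-1$.
\end{proposition}

To deduce Theorem~\ref{thm:convert}, take $\nu=100n$. Output the first $n$ kept copies, or a fixed state if there are too few. On input $\Lambda$, this yields $\rho^{\otimes n}$ except with probability at most $e^{-49}$. If $T\ge Cn\,d^{1/(c+1)}$, the exponent in the proposition is at most $2(1600/C)^{c+1}$. If $T\ge Cn^{1+1/c}$, it is at most $2(1600^2/C)^c$. For a large universal $C$, both are below $10^{-6}$, and the theorem follows.

\begin{proof}[Proof of Proposition~\ref{prop:convert}]
Let $G_{st}=\langle\rho_s,\rho_t\rangle_\rho/\nu$ and $B=\alpha G$. The $T\times T$ matrix $B$ is real symmetric and positive semidefinite. Its entries are nonnegative, and its rows sum to $\langle\rho_s,\rho\rangle_\rho=1$. By Cauchy--Schwarz,
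\[
\langle\rho_t,\rho_t\rangle_\rho\le\Tr[\rho_t^2\rho^{-1}]\le\Tr[\rho_t\rho^{-1}].
\]
Averaging over $t$ gives $\Tr B\le d$; this is the estimate behind the bias bound of~\cite{DFMO25}. Since the eigenvalues of $B$ lie in $[0,1]$, we conclude that
\begin{equation}\label{eq:traceB}
\Tr[B^l]\le\min\{d,T\}\qquad(l\ge1).
\end{equation}

By Fact~\ref{fact:chi}, $\|\Omega-\Lambda\|_1^2\le\langle\Omega,\Omega\rangle_\Lambda-1$. Let $\Omega_M$ be the state of the sample given the multiplicities $M=(M_t)$. Suppose that $M$ and $M'$ have the same total $l$, and list their sources with repetition as $s_1,\dots,s_l$ and $t_1,\dots,t_l$. Then, using variables $x,y\in\C^T$,
\[
\langle\Omega_M,\Omega_{M'}\rangle_\Lambda=e^\nu\sum_{\pi\in S_l}\prod_{i=1}^lG_{s_it_{\pi(i)}}=e^\nu\,\partial_x^M\partial_y^{M'}e^{x^\top Gy}\Big|_{x=y=0}.
\]
If the totals differ, both the first and the last expression vanish.

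Define $\phi(w)=e^{-w}\sum_{j\le c}w^j/j!=\sum_j\varphi_jw^j/j!$. Then $\varphi_0=1$, $\varphi_1=\dots=\varphi_c=0$, and $|\varphi_j|\le2^j$. By \eqref{eq:pgf}, every entire function $f$ of one variable satisfies
\[
\E f^{(M_t)}(0)=\sum_{j\le c}\frac{(\alpha\partial)^j}{j!}\bigl[e^{-x}f(x)\bigr]\Big|_{x=0}=\phi(\alpha\partial)\bigl[e^{-x-\alpha}f(x+\alpha)\bigr]\Big|_{x=0}.
\]
The series converge absolutely, by $|\varphi_j|\le2^j$ and Cauchy's estimates. Apply this identity in all $2T$ variables. Since $\alpha G\mathbf 1=\mathbf 1$ and $\alpha T=\nu$, the exponent becomes
\[
\nu+(x+\alpha\mathbf 1)^\top G(y+\alpha\mathbf 1)-\mathbf 1^\top x-\mathbf 1^\top y-2\nu=x^\top Gy.
\]
Expanding $e^{x^\top Gy}$ now gives
\begin{equation}\label{eq:graphs}
\langle\Omega,\Omega\rangle_\Lambda=\sum_{(e_{st})}\ \prod_{s,t}\frac{(\alpha B_{st})^{e_{st}}}{e_{st}!}\ \prod_v\varphi_{\deg v}.
\end{equation}
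The sum is over bipartite multigraphs with $T$ vertices on each side and edge multiplicities $e_{st}$, and $v$ ranges over all $2T$ vertices.

A multigraph contributes only if each of its nonzero degrees is at least $c+1$. Its contribution has absolute value at most its \emph{weight} $\prod_{s,t}(4\alpha B_{st})^{e_{st}}$. Weights multiply over components. So \eqref{eq:graphs} is at most $e^S$, where $S$ is the total weight of the connected multigraphs of minimum degree at least $c+1$ on subsets of the vertices.

Such a connected multigraph has $E\ge c+1$ edges. It contains a cycle of some length $2l\ge2$, where a double edge counts as a cycle. Starting from this cycle, add the remaining edges one at a time, each at a vertex already reached, and treat the other endpoint as a new leaf. This exhibits the multigraph as the image of a \emph{shape}, under a map that is bijective on edges. Here a shape is an oriented $2l$-cycle with a marked left vertex and a rooted plane tree at each vertex, having $E$ edges in total.

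The depth-first encoding of the trees uses $2(E-2l)+2l$ bits. So the number of shapes with $E$ edges is at most $\sum_{l\ge1}4^{E-l}\le4^E$. Fix one shape, and sum the product of the entries of $B$ over all maps of its vertices. The leaves can be summed out one at a time, since $B$ is doubly stochastic, and what remains is $\Tr[B^{2l}]$. By \eqref{eq:traceB},
\[
S\le\min\{d,T\}\sum_{E\ge c+1}(16\alpha)^E\le2\min\{d,T\}\,(16\alpha)^{c+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
For the upper bound, simulate $3n$ copies using Theorem~\ref{thm:convert}, run the iid tester three times, and take the majority.

For the lower bound, let $d_1=\min\{d,n^{1+1/c}\}$ and $T_1=n\,d_1^{1/(c+1)}$. Then $T_1$ is the quantity in the corollary. Also $d_1\le T_1\le d_1^2$ and $\log d_1=\Theta(\log n)$. Let $K$ be a sufficiently large power of $\log n$, depending on $c$. Apply Theorem~\ref{thm:main} in dimension $d'=\lfloor d_1/K\rfloor$, with $T^\star=\min\{T_1/K,d'^2\}$. The resulting property has an $\eps_0$-tester using
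\[
(\log n)^{O_c(1)}\,n/K^{c/(c+1)}\le n
\]
iid copies, and it needs $T_1/(\log n)^{O_c(1)}$ sources with $c$ copies each. Finally, enlarge the blank space $\cB$ until the total dimension is $d$. No part of Sections~\ref{sec:property}--\ref{sec:lower} depends on the dimension of $\cB$.
\end{proof}

\end{document}
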